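# Minimum Width of Neural Networks for Universal Approximation in Sobolev Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of unlimited depth have the universal approximation property (UAP) once their width reaches a minimum value $w_{\min}$. This value depends on the input dimension $d_x$, the output dimension $d_y$ and the norm. For $d_x=d_y=d$, width $d$ suffices in $L^p$, whereas the best known general upper bound for approximating a function together with its derivatives is $2d$. This paper studies the Sobolev spaces $W^{r,p}$ with integer $r\ge1$ and finite $p$. For smooth monotone activations and $3rp\le d_x\le d_y$, we prove
$$w_{\min}=\max\big(d_y,\ d_x+\lfloor (r-1)p\rfloor+1\big),$$
unless $p>1$ and $(r-1)p$ is a positive integer, in which case we determine $w_{\min}$ to within one. We also prove that $w_{\min}=d_x$ whenever $d_x\ge d_y+5rp$. In $W^{1,p}$, where leaky-ReLU is covered as well, the minimum width is $w^*=\max(d_x,d_y)+\mathbf 1_{d_x=d_y}$ for all $p<\lfloor w^*/2\rfloor$. The upper bounds come from a cut-thread-shrink approach, which shows that embeddings are dense in Sobolev spaces far below the dimension required by Whitney's theorem.

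## 1 Introduction

Universal approximation theorems describe which functions a network architecture can represent to arbitrary accuracy. Cybenko (1989) proved that one wide hidden layer approximates every continuous function on a compact set. Hornik et al. (1990) showed that derivatives can be approximated at the same time. This stronger property is needed whenever the loss contains derivatives, as in Sobolev training (Czarnecki et al., 2017), the deep Ritz method (E & Yu, 2018) and physics-informed networks (Raissi et al., 2019).

For deep networks, the corresponding question is how narrow the layers may be (Lu et al., 2017; Hanin & Sellke, 2017; Park et al., 2021). In $L^p$ on a compact domain the answer is $\max(d_x,d_y,2)$ (Cai, 2023; Kim et al., 2024). In the uniform norm, topology forces a larger width (Li et al., 2023; Hwang, 2025a), and the same is true in $W^{1,\infty}$ (Hwang, 2025b).

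Training losses are integrals, so the norms closest to practice are those of $W^{r,p}$ with finite $p$. To our knowledge, the minimum width in these spaces has not been determined. For $d_x=d_y=d$, the earlier bounds leave the whole range from $d$ to $2d$ open, even in $H^1=W^{1,2}$. Table 1 compares them with our results.

**Table 1.** Minimum width on a cube. Here $c=\lfloor(r-1)p\rfloor+1$ and $w^*=\max(d_x,d_y)+\mathbf 1_{d_x=d_y}$.

| Reference | Norm and range | Activation | Minimum width |
|---|---|---|---|
| Cai (2023) | $L^p$ | Leaky-ReLU | $\max(d_x,d_y,2)$ |
| Hanin & Sellke (2017) | uniform | ReLU | between $d_x+1$ and $d_x+d_y$ |
| Hwang (2025a) | uniform | Leaky-ReLU | $\le\max(2d_x+1,d_y)$ |
| Hwang (2025b) | $W^{1,\infty}$ | a broad class | $\le\min(d_x+d_y,\max(2d_x+1,d_y))$ |
| Theorem 2.2 | $W^{r,p}$, $3rp\le d_x\le d_y$ | smooth monotone | $\max(d_y,d_x+c)$ † |
| Theorem 2.2 | $W^{r,p}$, $d_x\ge d_y+5rp$ | smooth monotone | $d_x$ |
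| Theorem 2.3 | $W^{1,p}$, $p<\lfloor w^*/2\rfloor$ | also leaky-ReLU | $w^*$ |

† To within one if $p>1$ and $(r-1)p$ is a positive integer.

A narrow network is essentially an embedding followed by a projection, so self-intersections of the target stand in its way. Our *cut-thread-shrink approach* removes them by changing the target near a set of codimension $c$, at a small cost in the Sobolev norm. An obstruction carried by the Jacobian matrix shows that this codimension cannot be lowered, apart from the exceptional exponents marked †.

### 1.1 Contributions

1. Theorem 2.2 gives the minimum width in $W^{r,p}$ in high dimension. For $d_x=d_y=d$, the excess over $d$ is independent of $d$. The first derivative costs one neuron, and each further derivative costs about $p$ neurons.
2. Theorem 2.3 gives the minimum width in $W^{1,p}$ for all input and output dimensions with $p<\lfloor w^*/2\rfloor$. For scalar outputs, the width jumps from $d_x$ to $d_x+1$ as $p$ crosses $\lfloor d_x/2\rfloor$.
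3. Corollary 3.4 is a Sobolev version of Whitney's embedding theorem in which the required codimension does not grow with the dimension.

### 1.2 Related work

**Width bounds.** Cai (2023) proved the lower bound $\max(d_x,d_y)$ in $L^p$ for arbitrary activations. Li et al. (2023) and Hwang (2025a) reduced uniform approximation to a problem about diffeomorphisms, which can be written as flows and then discretized (Duan et al., 2022). Lemma 2.4 adapts this reduction to Sobolev norms. The closest work to ours is Hwang (2025b), who treats $W^{1,\infty}$ and shows that the bound in Table 1 is attained for certain pairs of dimensions. Chu & Weinkove (2026) relate the minimum width to immersions of real projective space.

**Topology of Sobolev maps.** Sobolev maps retain topological information on low-dimensional skeleta (White, 1988; Bethuel, 1991). Our shrink step is a version of the opening and shrinking constructions of Bethuel (1991), Brezis & Li (2001) and Bousquet et al. (2015). The cut step uses the stretching between a skeleton and its dual from Stallings (1962). The exponent $\lfloor n/2\rfloor$ and the linking argument behind it appear in work on the Jacobians of Sobolev homeomorphisms of $\mathbb R^n$ (Hencl & Malý, 2010; Campbell et al., 2018).

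### 1.3 Organization

Section 2 states the theorems and outlines their proofs. Section 3 develops the cut-thread-shrink approach. Section 4 treats $d_x>d_y$ and gives the lower bounds. Section 5 discusses extensions and the cases that remain open. The appendix contains the formal proofs.

## 2 Main results

Let $\mathcal K=[0,1]^{d_x}$, let $r\ge1$ be an integer, and let $1\le p<\infty$. We write $\mathcal N_N(\sigma)$ for the set of networks
$$x\mapsto W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\big)+b_{L+1}$$
from $\mathbb R^{d_x}$ to $\mathbb R^{d_y}$, of arbitrary depth $L$, with $N$ neurons in each hidden layer. The activation satisfies one of two assumptions.

- $\sigma$ is smooth, nondecreasing and not affine. Examples are tanh, the sigmoid and softplus.
- $r=1$ and $\sigma$ is a leaky-ReLU with a fixed slope $\gamma\in(0,\infty)\setminus\{1\}$.

Throughout the paper,
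$$k=\lfloor rp\rfloor,\qquad c=\lfloor(r-1)p\rfloor+1.$$
Note that $c\le k$.

### 2.1 Main theorems

**Definition 2.1.** Width $N$ has the $W^{r,p}$-UAP if $\mathcal N_N(\sigma)$ is dense in $W^{r,p}(\mathcal K,\mathbb R^{d_y})$. The least such $N$ is $w_{\min}$. The pair $(r,p)$ is *critical* if $p>1$ and $(r-1)p$ is a positive integer.

**Theorem 2.2.** In all dimensions, $w_{\min}\le\max(d_y,\,d_x+c,\,2k+2)$. Moreover:

1. If $3rp\le d_x\le d_y$ and $(r,p)$ is not critical, then $w_{\min}=\max(d_y,d_x+c)$.
2. If $3rp\le d_x\le d_y$ and $(r,p)$ is critical, then $\max(d_y,d_x+c-1)\le w_{\min}\le\max(d_y,d_x+c)$.
3. If $d_x\ge d_y+5rp$, then $w_{\min}=d_x$.

**Theorem 2.3.** Let $r=1$ and $w^*=\max(d_x,d_y)+\mathbf 1_{d_x=d_y}$. Then $w_{\min}\ge w^*$, with equality if $p<\lfloor w^*/2\rfloor$ or $d_y>2d_x$. The inequality is strict if $p>\lfloor w^*/2\rfloor$, $d_y\le 2d_x$ and $d_x\ne d_y$.

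Three special cases illustrate the theorems. First, vector fields in dimension $d\ge5$ need exactly $d+1$ neurons per layer in $H^1$. This is one more than in $L^2$.

Second, width $d_x+d_y$ always suffices, by Lemma 2.4 below applied to $(x,y)\mapsto(y+f(x),x)$. Scalar functions in $W^{1,p}$ therefore need exactly $d_x$ neurons for $p<\lfloor d_x/2\rfloor$, and exactly $d_x+1$ for $p>\lfloor d_x/2\rfloor$.

Lastly, scalar functions in $H^r$ need exactly $d_x$ neurons as soon as $d_x>10r$.

### 2.2 Proof ideas

From now on we abbreviate $n=d_x$ and $m=d_y$. For $N\ge\max(n,m)$, let $\iota:\mathbb R^n\to\mathbb R^N$ pad with zeros, and let $\mathrm{pr}:\mathbb R^N\to\mathbb R^m$ keep the first $m$ coordinates. Define
$$\mathcal E_N=\text{the }W^{r,p}\text{-closure of }\{\mathrm{pr}\circ\Phi\circ\iota:\ \Phi\text{ a diffeomorphism of }\mathbb R^N\}.$$

**Lemma 2.4.** $\mathcal N_N(\sigma)$ is contained in $\mathcal E_N$. It is dense in $\mathcal E_N$ if $N>\min(n,m)$.

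The problem thus splits into two geometric parts.

1. For the upper bounds, we approximate a polynomial by a projected embedding. The embedding must be controlled on the $k$-skeleton of a grid. Its behavior elsewhere can be confined near a set of codimension $k+1>rp$, which the norm does not detect.
2. For the lower bounds, we use that Sobolev convergence gives uniform convergence on most low-dimensional submanifolds. Values converge in dimensions below $rp$, and Jacobian matrices converge in dimensions below $(r-1)p$. Both carry topological invariants.

## 3 Cut-thread-shrink approach

Divide $\mathcal K$ into closed cubes of side $h$. For $k<n$, let $S$ be the union of their $k$-dimensional faces. Given a union $M$ of these cubes, let $P$ be the union of the remaining ones. A polynomial map $F:\mathbb R^n\to\mathbb R^N$ is approximated in three steps.

1. **(Cut)** Choose $M$ of small volume so that $F$ agrees on $P$ with $\Psi\circ\iota$ for some diffeomorphism $\Psi$.
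2. **(Thread)** Without changing it on $P$, deform $\Psi$ until it also follows $F$ on $S$.
3. **(Shrink)** Reparametrize the domain so that nearly all of $M$ is sent into $S$.

To measure closeness on $S$, fix a smooth nondecreasing $a:\mathbb R\to\mathbb R$ with $a(t+1)=a(t)+1$, such that $a(t)$ lies between $t$ and the nearest integer. We require $a(t)$ to equal that integer when $|\tan\pi t|\le\sqrt{n+1}$, and $a'>0$ elsewhere. The map $\alpha(x)=(h\,a(x_i/h))_i$ sends every face of the grid onto itself. Let $\mathcal F(S)$ consist of the continuous maps on $S$ that are smooth on each closed face, and put
$$\|v\|_S=\max_{Q\text{ a }k\text{-face}}\|v\circ\alpha\|_{C^r(Q)}.$$

### 3.1 Theory of the cut-thread-shrink approach

Call a compact set $B\subset\mathcal K$ *compressible* if there are a compact polyhedron $\Sigma\subset B$ of dimension at most $k$ and a smooth flow $\phi_s$ on $\mathbb R^n$ with the following properties. The flow maps $B$ into itself for $s\ge0$, and it maps $B$ into any given neighborhood of $\Sigma$ for large $s$.

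Call $B$ *admissible* for a smooth map $F$ if

- $B$ is compressible,
- $F=\Psi\circ\iota$ near $B$ for some diffeomorphism $\Psi$ of $\mathbb R^N$, and
- $F(S\setminus B)\cap F(B)=\emptyset$.

**Lemma 3.1 (cut).** Let $\max(n+c,2k+2)\le N\le2n$. Every polynomial map $\mathbb R^n\to\mathbb R^N$ has an arbitrarily small linear perturbation $F$ with the following property. For each $h=2^{-J}$, $J\ge1$, there is a union of cubes $M$ with $|M|\le C_Fh^c\log(1/h)$ such that $P$ lies in a set admissible for $F$.

The self-intersections of $F$ have codimension at least $c$. We remove them, together with a further set of codimension $c$ that makes the remainder unknotted.

**Lemma 3.2 (thread).** Let $k<n$ and $N\ge2k+2$, and let $B$ be admissible for $F$. Then there are diffeomorphisms $\Phi_j$ with $\Phi_j\circ\iota=F$ on $B$ and $\|\Phi_j\circ\iota-F\|_S\to0$.

The reason is that a $k$-dimensional set projects injectively to a generic hyperplane. Its coordinates can therefore be changed one at a time.

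**Lemma 3.3 (shrink).** Let $k<n$, and let $g:\mathbb R^n\to\mathbb R^m$ be smooth. Suppose that $\Phi_j$ are diffeomorphisms of $\mathbb R^N$ such that $u_j=\mathrm{pr}\circ\Phi_j\circ\iota$ equals $g$ on $P$ and $\|u_j-g\|_S\to0$. Then
$$\operatorname{dist}(g,\mathcal E_N)^p\le C\,h^{-(r-1)p}\sum_{Q\cap M\ne\emptyset}|Q|\,\|g\|_{C^r(Q)}^p, \tag{1}$$
where the sum runs over grid cubes and $C$ depends only on $n,m,r,p$.

The three steps combine as follows.

**Corollary 3.4.** If $N\ge\max(m,n+c,2k+2)$ or $N\ge\max(m,2n+1)$, then $\mathcal E_N=W^{r,p}(\mathcal K,\mathbb R^m)$. In particular, for such $N$, smooth embeddings are dense in $W^{r,p}(\mathcal K,\mathbb R^N)$.

### 3.2 Proof of Corollary 3.4

Padding the target with zeros, we may take $m=N$. It suffices to approximate polynomials.

If $N>2n$, a generic linear perturbation of a polynomial embeds $\mathcal K$. By the disc theorem (Appendix A), it has the form $\Psi\circ\iota$ on $\mathcal K$.

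If $N\le2n$, then $k<n$. Take $F$ from Lemma 3.1. Lemmas 3.2 and 3.3 give
$$\operatorname{dist}(F,\mathcal E_N)^p\le C_F\,h^{\,c-(r-1)p}\log(1/h).$$
This tends to zero with $h$, because $c>(r-1)p$. ∎

## 4 Effect of the input and output dimensions

### 4.1 The case $d_x>d_y$

Corollary 3.4 needs $N>n$. When $m<n$, however, some coordinates of the diffeomorphism are discarded, and their derivatives do not enter the error. This allows $N=n$.

**Lemma 4.1.** If $r=1$, $n>m$ and $n\ge2k+2$, then $\mathcal E_n=W^{1,p}(\mathcal K,\mathbb R^m)$.

Here the discarded coordinates separate the images of many small cubes. For $r\ge2$, cutting the domain into cubes is too expensive. Instead we collapse the domain along the level sets of the target, which lowers its dimension, and then apply Corollary 3.4.

**Lemma 4.2.** If $n\ge m+5rp$, then $\mathcal E_n=W^{r,p}(\mathcal K,\mathbb R^m)$.

### 4.2 The case of nearly equal dimensions

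The Jacobian determinant of a diffeomorphism cannot change sign. The next lemma extends this obstruction from pairs of points to projective spaces.

**Lemma 4.3.** Let $d=\min(n,m)$. Then $w_{\min}\ge d+1$. More generally, $w_{\min}\ge d+j+1$ if $j\ge1$ is an integer with $d\ge3j+2$, and either $j<(r-1)p$, or $p=1$ and $j=r-1$.

### 4.3 The case of large exponents

When $p$ exceeds $\lfloor N/2\rfloor$, the $W^{1,p}$ norm detects linking numbers in $\mathbb R^N$. A diffeomorphism can neither create nor undo a link.

**Lemma 4.4.** Let $r=1$, $n\ne m$, $m\le2n$ and $N=\max(n,m)$. If $p>\lfloor N/2\rfloor$, then $w_{\min}>N$.

## 5 Discussion

**General activations.** The upper bounds do not use monotonicity. They hold for every smooth non-affine activation, including GELU, SiLU and sine. Whenever they equal $\max(d_x,d_y)$, they are therefore exact for these activations too. Our upper bounds do not cover ReLU.

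**Critical exponents.** We do not decide between the two values in Theorem 2.2(2). For example, vector fields in $H^2$ with $d\ge12$ need either $d+2$ or $d+3$ neurons. The endpoint $p=\lfloor w^*/2\rfloor$ of Theorem 2.3 is also left open.

**Remaining dimensions.** For $r\ge2$ and $d_y<d_x<d_y+5rp$, and in dimensions that are small compared with $rp$, our bounds can differ by $O(rp)$.

**Depth.** The thread step gives no control on the complexity of the diffeomorphism. Estimating the depth needed at the minimum width would require a quantitative version of that step.

## Appendix A. Notations

Smooth means $C^\infty$, and generic means outside a null set. An affine change of the input lets us replace $\mathcal K$ by any other cube.

**Near-diffeomorphism.** This is a limit of diffeomorphisms, with all derivatives converging uniformly on compact sets. Affine self-maps are near-diffeomorphisms, and so are compositions of near-diffeomorphisms. If $\Phi$ and $\theta$ are near-diffeomorphisms of $\mathbb R^N$ and $\mathbb R^n$, then $\mathrm{pr}\circ\Phi\circ\iota\circ\theta\in\mathcal E_N$, since $\iota\circ\theta=(\theta\times\mathrm{id})\circ\iota$.

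**Isotopy extension** (Hirsch, 1976). Say that $F$ *embeds* a compact set $B$ if $F$ is injective on $B$ and $DF$ is injective at every point of $B$. Then $F$ also embeds a neighborhood of $B$. If every member of a smooth path $F_t:\mathbb R^n\to\mathbb R^N$ embeds $B$, then $F_1=\Psi\circ F_0$ near $B$ for some diffeomorphism $\Psi$.

**Disc theorem** (Palais, 1960; Hirsch, 1976). Let $N\ge2$. Suppose that $F$ embeds a finite disjoint union of cubes, preserving orientation if $N=n$. Then $F=\Psi\circ\iota$ near this union for some diffeomorphism $\Psi$.

**Counting cubes** (Yomdin & Comte, 2004). A compact semialgebraic set of dimension at most $q$ meets $O(h^{-q})$ cubes of a grid of side $h$.

**Restriction to submanifolds.** Let $X$ be a compact $j$-dimensional submanifold of the interior of $\mathcal K$, and let smooth maps $v_l$ tend to zero in $W^{s,p}(\mathcal K)$. By Fubini's theorem, a subsequence of $v_l(\cdot+b)$ tends to zero in $W^{s,p}(X)$ for generic small $b$. By the Sobolev embedding theorem, this convergence is uniform on $X$ if $j<sp$, or if $p=1$ and $j=s$.

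## Appendix B. Proofs

### B.1 Proof of Lemma 2.4

*Networks belong to $\mathcal E_N$.* After padding, a network is $\mathrm{pr}\circ H\circ\iota$, where $H$ is a composition of affine self-maps of $\mathbb R^N$ and activations. If $\sigma$ is smooth, it is the limit of the diffeomorphisms $\sigma+\varepsilon\,\mathrm{id}$. Hence $H$ is a near-diffeomorphism.

For leaky-ReLU, consider the $W^{1,p}$-closure of the maps $\Phi\circ\iota$. It is preserved by composition with affine maps. It is also preserved by composition with the mollifications $\sigma_\varepsilon$, which are diffeomorphisms with bounded derivative. Finally, $\sigma_\varepsilon(u)\to\sigma(u)$ in $W^{1,p}$, since $Du_i=0$ almost everywhere on $\{u_i=0\}$. Induction over the layers gives the inclusion.

*Networks approximate shears.* Assume now that $N>\min(n,m)$, so $N\ge2$. A *shear* is a map $z\mapsto z+g(\ell\cdot z)v$, where $g$ is a polynomial and $\ell\cdot v=0$. After a linear change of coordinates, it adds $g(z_1)$ to $z_2$.

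Let $\sigma$ be smooth, and choose $t_0$ with $\sigma'(t_0)\sigma''(t_0)\ne0$. The family
$$\frac{\sigma(t_0+tz)-\sigma(t_0)}{t\,\sigma'(t_0)}=z+\kappa tz^2+O(t^2),\qquad\kappa\ne0,$$
is smooth in $(t,z)$. Let $\mathcal M$ be the $C^\infty$-closure of the width-$N$ networks from $\mathbb R^N$ to itself. It is closed under composition. It contains the affine maps and the above family acting on a single coordinate.

Let $\mathcal V$ be the space of velocities at $t=0$ of smooth families in $\mathcal M$ through the identity. It is a vector space containing the affine fields and $z_1^2\partial_1$. By Euler's method, which converges with all derivatives, the flows of complete fields in $\mathcal V$ belong to $\mathcal M$. If $z_1^q\partial_2\in\mathcal V$ with $q\ge1$, then conjugating $z_1^2\partial_1$ by its time-one flow gives
$$z_1^2\partial_1+qz_1^{q+1}\partial_2\in\mathcal V.$$
By induction on $q$, every shear belongs to $\mathcal M$.

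For leaky-ReLU, a neuron with a large bias acts as the identity on a given compact set, and $\sigma^{-1}(t)=-\sigma(-t)/\gamma$. We can thus apply $\sigma$ to $z_1-b$, add a multiple of the result to $z_2$, and recover $z_1$. Repeating this adds any piecewise linear function of $z_1$ to $z_2$. Such maps approximate shears in the Lipschitz norm on compact sets. This convergence passes to compositions, because the limits are smooth.

*Shears approximate volume-preserving diffeomorphisms.* This argument follows Andersén (1990). If $|\det D\Phi|=1$, the path
$$\Phi_t(z)=\Phi(0)+\big(\Phi(tz)-\Phi(0)\big)/t \tag{2}$$
joins an affine map to $\Phi$ and has a divergence-free velocity field. By the Poincaré lemma, this field is a sum of terms $(\partial_jH)\partial_i-(\partial_iH)\partial_j$. Approximate each $H$ by a polynomial, and write the polynomial as a combination of powers $(\ell\cdot z)^q$. Each power gives a field whose flow consists of shears. Freezing time on short intervals and splitting the sum approximates $\Phi$, with all derivatives on compact sets, by a composition of shears and an affine map.

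*Reduction to the volume-preserving case.* Let $\Phi$ be arbitrary. Cutting off the velocity of (2), we may assume that $\Phi$ is affine outside a compact set. Then
$$T_\Phi(z)=\Big(z_1,\dots,z_{N-1},\int_0^{z_N}|\det D\Phi(z_1,\dots,z_{N-1},s)|\,ds\Big)$$
is a diffeomorphism, and so is $T_{\Phi^{-1}}$. If $N>n$, replace $\Phi$ by $\Phi\circ T_\Phi^{-1}$. Otherwise $N>m$, and we replace it by $T_{\Phi^{-1}}\circ\Phi$. The new map preserves volume, and $\mathrm{pr}\circ\Phi\circ\iota$ is unchanged. ∎

### B.2 Proof of Lemma 3.1

*The singular set.* After adding a generic linear map, zero is a regular value of $F(x)-F(y)$ on $\{x\ne y\}$ and of $DF(x)\omega$ on $\{|\omega|=1\}$. This follows from parametric transversality. Let $Z$ be the set of $x\in\mathcal K$ at which $DF(x)$ is not injective or $F(x)=F(y)$ for some other $y\in\mathcal K$. It is compact and semialgebraic, of dimension at most $2n-N\le n-c$.

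*The set $M$.* Starting from $\mathcal K$, subdivide dyadically every cube that meets $Z$, and stop at side $h$. The resulting tiling $\mathcal T$ has $O(2^{j(n-c)})$ cubes of side $2^{-j}$. Let $M$ be the union of the $h$-cubes that meet $Z$ or an $(n-c)$-face of a cube of $\mathcal T$.

Each cube of side $2^{-j}$ accounts for $O((2^{-j}/h)^{n-c})$ of these $h$-cubes. Summing over $j\le J$ gives $|M|=O(h^c\log(1/h))$. Let $P^+$ be the union of the cubes of $\mathcal T$ that miss $Z$. Then $P\subset P^+$.

*A triangulation.* For $x\in\mathcal K$, let $j$ be the first level at which no dyadic cube containing $x$ is subdivided. The *cell* of $x$ is the relatively open face of the level-$j$ grid that contains $x$. All points of this face lie in the same dyadic cubes of levels at most $j$, so the cells partition $\mathcal K$. Points in the boundary of the cell have level at least $j$, so this boundary is a union of cells.

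Triangulate $\mathcal K$ by coning the boundary of each cell from its center, in order of increasing dimension. The vertices of a simplex are centers of cells of distinct dimensions, and $P^+$ is a subcomplex. Let $\lambda$ be the piecewise linear function equal to $1$ at the centers of cells of dimension at most $n-c$, and equal to $0$ at the other vertices.

The set $\{\lambda=1\}$ is the union of these low-dimensional cells, so it misses $P$. For small $\eta>0$ we therefore have
$$P\subset B:=P^+\cap\{\lambda\le1-\eta\}.$$
The polyhedron $\Sigma=P^+\cap\{\lambda=0\}$ has dimension at most $c-1\le k$.

*Compressibility.* The open stars of the vertices $v$ with $\lambda(v)=0$ cover $B$. Choose smooth compactly supported $\chi_v\ge0$ that sum to one on $B$, with $\mathcal K\cap\operatorname{supp}\chi_v$ inside the open star of $v$. Let $\phi_s$ be the flow of $\sum_v\chi_v(x)(v-x)$.

On a closed simplex, only its own vertices contribute to this sum. Hence every simplex is forward invariant, and $\lambda(\phi_s(x))=e^{-s}\lambda(x)$ for $x\in B$ and $s\ge0$. Thus $B$ is compressible.

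*Admissibility.* Since $B$ misses $Z$, the map $F$ embeds $B$ and $F(\mathcal K\setminus B)\cap F(B)=\emptyset$. For a generic linear map $A$, put
$$F_t=(1-t)F+t\iota+t(1-t)A.$$
Every $F_t$ is injective on $\Sigma$, because the triples $(t,x,y)$ with $x,y\in\Sigma$ form a family of dimension at most $2c-1<N$. Every $DF_t$ is injective along $\Sigma$, because the triples $(t,x,\omega)$ with $x\in\Sigma$ and $|\omega|=1$ form a family of dimension at most $n+c-1<N$.

By compactness, all $F_t$ embed a common neighborhood of $\Sigma$. It contains $\phi_s(B)$ for large $s$. We can now pass from $F$ to $F\circ\phi_s$, then to $\iota\circ\phi_s$, and then to $\iota$, through maps that embed $B$. Isotopy extension supplies $\Psi$. ∎

### B.3 Proof of Lemma 3.2

We first prove a density statement.

**Lemma B.1.** Let $E:\mathbb R^n\to\mathbb R^q$ be smooth, injective on $S$, and an immersion on each face. Then the functions $g\circ E$ with $g\in C_c^\infty(\mathbb R^q)$ are dense among the scalar functions in $\mathcal F(S)$.

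*Proof.* We show by downward induction on $l$ that every $v\in\mathcal F(S)$ vanishing on the faces of dimension less than $l$ is in the closure. The case $l=k+1$ is trivial.

Let $Q$ be an $l$-face. The map $\alpha$ sends a concentric open box in $Q$ diffeomorphically onto the interior of $Q$, and sends the rest of $Q$ into $\partial Q$. The smooth function $v\circ\alpha$ vanishes outside that box. Contracting its support slightly, we obtain a smooth $v_Q$, compactly supported in the interior of $Q$, for which $\|(v-v_Q)\circ\alpha\|_{C^r(Q)}$ is arbitrarily small.

Extend $v|_Q-v_Q$ by zero in the directions parallel to $Q$, and multiply it by the grid's hat functions in the normal coordinates. This gives $w_Q\in\mathcal F(S)$ of arbitrarily small norm, vanishing on the other $l$-faces.

On the $l$-skeleton, $v-\sum_Qw_Q$ is smooth and compactly supported in the open $l$-faces. It therefore equals $g\circ E$ there for some smooth compactly supported $g$. The induction hypothesis applies to $v-\sum_Qw_Q-g\circ E$. ∎

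We turn to Lemma 3.2. Composition with a smooth map is continuous for $\|\cdot\|_S$. Replacing $F$ by $\Psi^{-1}\circ F$, we may thus assume that $F=\iota$ near $B$.

*A homotopy avoiding $\iota(B)$.* Choose a smooth $\zeta\ge0$ that vanishes near $B$ and is positive on the closure of $\{x\in S:F(x)\ne\iota(x)\}$. Put $T=S\cap\operatorname{supp}\zeta$. The compact set $\iota(T)\cup F(T)$ misses $\iota(B)$. For generic $b\in\mathbb R^N$, the homotopy
$$u_t=(1-t)\iota+tF+t(1-t)\zeta b$$
keeps $u_t(T)$ disjoint from $\iota(\Sigma)$, because $k+\dim\Sigma+1<N$.

Extend the compressing vector field from $\iota(B)$ to $\mathbb R^N$, with compact support disjoint from $\iota(T)\cup F(T)$. Denote its flow by $\hat\phi_s$. For large $s$, the set $\hat\phi_s(\iota(B))$ misses $\bigcup_tu_t(T)$. Replace $u_t$ by $\hat\phi_{-s}\circ u_t$ on $T$. This changes nothing at $t=0,1$ or near the boundary of $T$ in $S$.

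We now have a homotopy from $\iota$ to $F$ through elements of $\mathcal F(S)$. It is stationary outside $T$, and the image of $T$ never meets $\iota(B)$. Choose $\chi\in C_c^\infty(\mathbb R^N\setminus\iota(B))$ equal to one near $\bigcup_tu_t(T)$.

Subdivide the time interval finely and change one coordinate at a time. This leads from $\iota$ to $F$ in finitely many steps $u\mapsto u+\psi e_i$, where $\psi\in\mathcal F(S)$ vanishes outside $T$. For $x\in T$, the segment from $u(x)$ to $u(x)+\psi(x)e_i$ lies in $\{\chi=1\}$.

*Realizing one step.* Let $H(z,s,e)$ be the time-$s$ flow of the field $\chi e$, starting at $z$. It is smooth in all its arguments, and $H(u,\psi,e_i)=u+\psi e_i$.

Suppose that $\Phi$ is a diffeomorphism fixing $\iota(B)$ pointwise, with $\Phi\circ\iota$ close to $u$. Since $2k<N-1$, there is a unit vector $e$, arbitrarily close to $e_i$, that is parallel to no secant of $\Phi(\iota(S))$ and tangent to none of its faces. Apply Lemma B.1 to $\Phi\circ\iota$ followed by the projection along $e$. We obtain a smooth $g$, constant in the direction $e$, with $g\circ\Phi\circ\iota$ arbitrarily close to $\psi$.

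The time-one flow of $g\chi e$ is $z\mapsto H(z,g(z),e)$. It is a diffeomorphism fixing $\iota(B)$ pointwise, and its composition with $\Phi\circ\iota$ is close to $u+\psi e_i$. Induction over the steps completes the proof. ∎

### B.4 Proof of Lemma 3.3

Let $\mu(x)$ be the $(k+1)$-st smallest of the numbers $|\cos(\pi x_i/h)|$. It is comparable to $h^{-1}$ times the distance to a union of planes of codimension $k+1$. Hence, for every grid cube $Q$,
$$\int_Q\mu^{-q}\le C_q|Q|\qquad(q<k+1). \tag{3}$$
Both (3) and the following lemma hold with any integer in $[0,n-1]$ in place of $k$.

**Lemma B.2.** For $0<\varepsilon<1$ there are a near-diffeomorphism $\theta_\varepsilon$ and a diffeomorphism $\rho_\varepsilon$ of $\mathbb R^n$ with the following properties.

1. Both map each grid cube into itself, and both are the identity on cubes disjoint from $M$.
2. On $M$ we have $\theta_\varepsilon=\alpha\circ\rho_\varepsilon$. If $x\in M$ and $\mu(x)\ge\varepsilon$, then $\theta_\varepsilon(x)\in S$.
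3. For $s\ge1$, $|D^s\theta_\varepsilon|+|D^s\rho_\varepsilon|\le C_{n,s}\,h^{1-s}(\mu+\varepsilon)^{-s}$.

*Proof.* Rescale to $h=1$. Let $b:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,1]$, supported in $[-\frac12,\frac32]$, and monotone on either side. Put
$$\chi(x)=\prod_{z\in\mathbb Z^n:\ z+[0,1]^n\subset M}\Big(1-\prod_ib(x_i-z_i)\Big).$$
Then $\chi=0$ on $M$, and $\chi=1$ on cubes disjoint from $M$. Its derivatives are bounded independently of $M$. It does not increase when a coordinate moves toward the nearest integer.

Define
$$q=\Big(1+\sum_{|I|=k+1}\Big(\varepsilon^2+\sum_{i\in I}\cos^2\pi x_i\Big)^{-1}\Big)^{-1},\qquad\lambda=\sqrt{\chi+(1-\chi)q}.$$
The function $q$ is comparable to $(\mu+\varepsilon)^2$, and $|D^sq|\le Cq(\mu+\varepsilon)^{-s}$. Since $\chi\ge0$ has bounded second derivatives, $|D\chi|\le C\sqrt\chi$. It follows that
$$\lambda\ge\sqrt q,\qquad|D^s\lambda|\le C\lambda(\mu+\varepsilon)^{-s}. \tag{4}$$

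Let $V=-\sum_i\frac{\sin2\pi x_i}{2\pi}\partial_i$. Its time-$s$ flow multiplies each $\tan\pi x_i$ by $e^{-s}$. Define $\rho_\varepsilon(x)$ by flowing from $x$ for the time $\tau(x)=-\log\lambda(x)$.

We have $V(\cos^2\pi x_i)\le2\cos^2\pi x_i$, and so $Vq\le2q(1-q)$. Together with $V\chi\le0$, this gives $V(\lambda^2)<2\lambda^2$, that is, $1+V\tau>0$. Since $\tau$ is bounded, $\rho_\varepsilon$ maps each orbit bijectively onto itself. Its Jacobian is that of the flow times $1+V\tau$, so it is a diffeomorphism.

The $i$-th coordinate of $\pi\rho_\varepsilon$ is the polar angle of $(\cos\pi x_i,\lambda\sin\pi x_i)$. This vector has length at least $\lambda$, so (4) gives property 3 for $\rho_\varepsilon$.

Let $\alpha_i$ replace the coordinate $x_i$ by $x_i+(1-\chi(x))(a(x_i)-x_i)$. The derivative of this expression in $x_i$ is
$$\chi+(1-\chi)a'(x_i)-\partial_i\chi\cdot(a(x_i)-x_i)\ge0.$$
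Thus $\alpha_i$ is the limit of the diffeomorphisms $(1-\eta)\alpha_i+\eta\,\mathrm{id}$. Set $\theta_\varepsilon=\alpha_n\circ\dots\circ\alpha_1\circ\rho_\varepsilon$. Properties 1 and 3 hold, and $\theta_\varepsilon=\alpha\circ\rho_\varepsilon$ on $M$.

If $x\in M$ and $\mu(x)\ge\varepsilon$, then $\lambda^2=q\le(k+2)\mu^2$. At least $n-k$ coordinates satisfy $|\cos\pi x_i|\ge\mu$. For these, $|\tan\pi\rho_\varepsilon(x)_i|\le\sqrt{k+2}\le\sqrt{n+1}$, so $a$ sends them to integers. Hence $\theta_\varepsilon(x)\in S$. ∎

At a point of $\mathcal K\cap\alpha^{-1}(S)$, at least $n-k$ coordinates lie where all derivatives of $a$ vanish. Rounding these coordinates to the grid does not change any derivative of $v\circ\alpha$, for smooth $v$. The derivatives of order at most $r$ at such a point are therefore bounded by $\|v\|_S$.

By the chain rule, for $s\le r$ we get $|D^s(v\circ\theta_\varepsilon)|\le C_h\|v\|_S\,\mu^{-r}$ on $M\cap\{\mu\ge\varepsilon\}$. On the rest of $M$ we get the bound $C_{h,v}\,\mu^{-r}$. Since $rp<k+1$, (3) and dominated convergence yield
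$$\limsup_{\varepsilon\to0}\|v\circ\theta_\varepsilon\|_{W^{r,p}(M)}\le C_h\|v\|_S. \tag{5}$$

Now $u_j\circ\theta_\varepsilon\in\mathcal E_N$, and
$$u_j\circ\theta_\varepsilon-g=(u_j-g)\circ\theta_\varepsilon+(g\circ\theta_\varepsilon-g).$$
The first term vanishes on $P$. By (5), it tends to zero as first $\varepsilon\to0$ and then $j\to\infty$.

The second term vanishes on cubes disjoint from $M$. On any other cube $Q$, its derivatives of order at most $r$ are bounded by $Ch^{1-r}\mu^{-r}\|g\|_{C^r(Q)}$. Integrating with (3) proves (1). ∎

### B.5 Proof of Lemma 4.1

It suffices to approximate a polynomial $f$ whose derivative has rank $m$ almost everywhere. Fix $\eta>0$. All grids in this proof have sides that are powers of $1/3$.

*Separating small cubes.* Choose a finite disjoint union $B^0$ of small cubes with triadic vertices and $|\mathcal K\setminus B^0|<\eta$. Choose them so that, on each cube, some affine map to $\mathbb R^{n-m}$ completes $f$ to an orientation-preserving embedding. Translate these affine maps to make the images disjoint, and extend them smoothly. We obtain $F^0=(f,G):\mathbb R^n\to\mathbb R^n$. By the disc theorem, it agrees with a diffeomorphism near $B^0$.

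Take a grid of side $\delta$ compatible with $B^0$. Let $M^0$ be the union of its cubes not contained in $B^0$, and let $B^1$ be the union of its cubes disjoint from $M^0$. For small $\delta$, we have $|\mathcal K\setminus B^1|<2\eta$.

Let $Y$ be the $(n-1)$-skeleton of this grid. The compact set $F^0(Y)$ has measure zero. We can therefore choose a finite disjoint union $B\subset\operatorname{int}B^1$ of cubes with triadic vertices such that
$$F^0(B)\cap F^0(Y)=\emptyset,\qquad|\mathcal K\setminus B|<3\eta.$$
Finally, take a finer grid of side $h$ compatible with $B$. Let $S$ be its $k$-skeleton, and let $M$ be the union of its cubes not contained in $B$.

*An admissible lift.* Apply Lemma B.2 to the $\delta$-grid and $M^0$, with $n-1$ in place of $k$ and with $\varepsilon=h/\delta$. Call the resulting map $\theta$, and let $\mu_0=\max_i|\cos(\pi x_i/\delta)|$. Put $F=F^0\circ\theta$, so that $F=F^0$ near $B$.

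Since $\delta/h$ is odd, on $S$ we have $\mu_0\ge\sin(\pi h/2\delta)\ge\varepsilon$. Hence $\theta(S\cap M^0)\subset Y$. By property 1, every other point of $S\setminus B$ is sent into $B^0\setminus B$. In both cases its image under $F$ misses $F(B)$. The set $B$ compresses to the centers of its cubes, so it is admissible for $F$.

*The error.* Let $g=f\circ\theta=\mathrm{pr}\circ F$. The oscillation of $\mu_0$ on an $h$-cube $Q$ is at most $\pi\varepsilon$. Hence $\|g\|_{C^1(Q)}\le C_f\inf_Q\mu_0^{-1}$.

The union $M^+$ of the $h$-cubes that meet $M$ has volume at most $3^{n+1}\eta$, and $g=f$ outside it. Fix $q$ with $p<q<n$. Lemmas 3.2 and 3.3, Hölder's inequality and (3) give
$$\|f-g\|_{W^{1,p}}^p+\operatorname{dist}(g,\mathcal E_n)^p\le C_f\int_{M^+}\mu_0^{-p}\le C_f\,\eta^{1-p/q}.$$
Letting $\eta\to0$ finishes the proof. ∎

### B.6 Proof of Lemma 4.2

Put $\ell=m+\lfloor(2r-1)p\rfloor$ and $n'=\ell+2k+1$. Then $n'+c\le m+5rp\le n$. Write $x=(x',x'')\in\mathbb R^\ell\times\mathbb R^{n-\ell}$.

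Let $f$ be a polynomial. Let $A=D_{x'}f$, and let $\nu(x)$ be the $m$-th singular value of $A(x)$. Fix $q$ with $(2r-1)p<q<\ell-m+1$. The $m$-th singular value raised to the power $-q$ is locally integrable on the space of $m\times\ell$ matrices. By Fubini's theorem, after a generic linear perturbation of $f$ we have $\int_{\mathcal K}\nu^{-q}<\infty$. Hence
$$|\{x\in\mathcal K:\nu(x)\le t\}|\le Ct^q. \tag{6}$$

*Moving along level sets.* For small $t$, choose a smooth cutoff $\zeta$ with $|D^i\zeta|\le Ct^{-i}$. We require that $\zeta=1$ on $[-1,2]^n\cap\{\nu\ge t\}$ and that $\zeta$ is supported in $[-2,3]^n\cap\{\nu\ge t/2\}$. Let $A^+$ be the pseudoinverse. The formulas
$$dA^+=-A^+dA\,A^++(I-A^+A)\,dA^{\top}(A^+)^{\top}A^+,$$
$$d(A^+A)=A^+dA\,(I-A^+A)+\big(A^+dA\,(I-A^+A)\big)^{\top}$$
show by induction that $|D^i(\zeta A^+)|\le Ct^{-1-i}$.

For $v\in\mathbb R^{n-\ell}$, let $(x'+\Xi(x,v),\,x''+v)$ be the time-one flow of
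$$\dot x'=-\zeta A^+(D_{x''}f)\,v,\qquad\dot x''=v.$$
In the variables $x/t$ and $v/t^2$, this equation has bounded derivatives of each order for $|v|\le t^2$. Since $\Xi(x,0)=0$, in this range
$$|D_x^iD_v^j\Xi|\le Ct^{1-i-2j},\qquad|\Xi|/t+|D_x\Xi|\le C|v|/t^2. \tag{7}$$

Apply Lemma B.2 in $\mathbb R^{n-\ell}$, with $M=[0,1]^{n-\ell}$ and a grid of side $h=\eta t^2$. Here $\eta$ is a small constant independent of $t$, and $t$ is chosen so that $1/h$ is an integer. Define
$$\Theta_\varepsilon(x)=\big(x'+\Xi(x,\theta_\varepsilon(x'')-x''),\ \theta_\varepsilon(x'')\big).$$
Since $|\theta_\varepsilon(x'')-x''|\le\sqrt n\,h$, (7) gives $|D_x\Xi|\le\frac12$. The first component is thus a diffeomorphism in $x'$ for each $x''$, and $\Theta_\varepsilon$ is a near-diffeomorphism. Also $|D^s\Theta_\varepsilon|\le Ct^{1-2s}\mu(x'')^{-s}$ for $s\ge2$, and the same bound holds for $s=1$.

If $x\in\mathcal K$ and $\nu(x)\ge2t$, the trajectory stays in $\{\zeta=1\}$, where the flow preserves $f$. Hence $f(\Theta_\varepsilon(x))=f(x)$. Every grid cube in $\mathcal K$ that meets $\{\nu\le2t\}$ lies in $\{\nu\le3t\}$. By (3) and (6),
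$$\|f\circ\Theta_\varepsilon-f\|_{W^{r,p}}^p\le Ct^{\,q-(2r-1)p},$$
uniformly in $\varepsilon$. Fix $t$ so that this error is small.

*Lowering the dimension.* A generic linear map $\Pi:\mathbb R^{n-\ell}\to\mathbb R^{2k+1}$ is injective on the $k$-skeleton $S$ of this grid. Write $f=\sum_\beta(x')^\beta f_\beta(x'')$. Lemma B.1 gives smooth $g_\beta$ for which $\|g_\beta\circ\Pi-f_\beta\|_S$ is arbitrarily small. Put
$$g(x',y)=\sum_\beta(x')^\beta g_\beta(y),\qquad R=(\mathrm{id}\times\Pi)\circ\Theta_\varepsilon.$$
The argument for (5), with the product rule, shows that $g\circ R-f\circ\Theta_\varepsilon$ is arbitrarily small in $W^{r,p}$ if we choose first the $g_\beta$ and then $\varepsilon$.

*Applying Corollary 3.4.* It remains to show that $g\circ R\in\mathcal E_n$. The map $g$ has $n'$ inputs, and $n\ge\max(m,n'+c,2k+2)$. By Corollary 3.4, there are maps $g_j=\mathrm{pr}\circ\Phi_j\circ\iota$, with $\Phi_j$ a diffeomorphism of $\mathbb R^n$, that converge to $g$ in $W^{r,p}$ on a cube containing a neighborhood of $R(\mathcal K)$.

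For every $b\in\mathbb R^{n'}$, the map $\iota\circ(R+b)$ is a near-diffeomorphism, so $g_j\circ(R+b)\in\mathcal E_n$. The chain rule and Fubini's theorem give, for small $b_0$,
$$\int_{|b|<b_0}\|(g_j-g)\circ(R+b)\|_{W^{r,p}}^p\,db\le C_R\|g_j-g\|_{W^{r,p}}^p\to0.$$
Hence $g\circ(R+b)\in\mathcal E_n$ for generic small $b$. Letting $b\to0$ completes the proof. ∎

### B.7 Proof of Lemma 4.3

If width $N$ has the UAP, so does every larger width. Width $N$ then also has the UAP for $d$ inputs and $d$ outputs: discard the extra outputs, and restrict to a generic slice of the inputs. We may thus assume that $n=m=d$.

For $N=d$, take $f(x)=(x_1^2-x_1,x_2,\dots,x_d)$. Its Jacobian determinant takes both signs on open sets. Therefore $Df$ is not an almost everywhere limit of derivatives of diffeomorphisms, and $f\notin\mathcal E_d$.

Now let $N=d+j$ with $j\ge1$, and center the cube at the origin. Write $x=(z,u)\in\mathbb R^{d-j-1}\times\mathbb R^{j+1}$. Since $d-j-1\ge2j+1$, we can embed $\mathbb{RP}^j$ in the interior of the $z$-cube. Choose a smooth matrix function $R(z)$ whose value at each point $\xi\in\mathbb{RP}^j$ is the reflection of $\mathbb R^{j+1}$ that reverses the line $\xi$. Put
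$$f(z,u)=(z,R(z)u),\qquad X=\mathbb{RP}^j\times\{0\}.$$
On $X$ we have $Df=\operatorname{diag}(I,R)$.

Suppose that $f_l=\mathrm{pr}\circ\Phi_l\circ\iota\to f$ in $W^{r,p}$. Apply the restriction property of Appendix A with $s=r-1$. For suitable $l$ and small $b$, the map $Df_l(\cdot+b)$ is as close to $Df$ on $X$ as we wish.

Let $\mathcal I$ be the space of injective $N\times d$ matrices, which is connected. The map $D(\Phi_l\circ\iota)(\cdot+b):X\to\mathcal I$ is null-homotopic, because $D(\Phi_l\circ\iota)$ is injective on the whole cube. Its top $d\times d$ block is invertible. We can thus deform its other rows to zero, and then deform the top block to $Df$. It follows that $\iota\circ Df|_X$ is homotopic in $\mathcal I$ to the constant map $\iota$.

This is impossible, by a classical property of reflections (see Steenrod & Epstein, 1962, Chapter IV), which we verify. Form a rank-$N$ bundle $E$ over $S^1\times\mathbb{RP}^j$ by gluing the two ends of $[0,1]\times\mathbb{RP}^j\times\mathbb R^N$ with the reflection that reverses $\xi$. The homotopy gives $d$ pointwise independent sections of $E$. Hence the Stiefel–Whitney class $w_{j+1}(E)$ vanishes.

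On the other hand, $E=(L_1\otimes L_2)\oplus L_1^\perp$, where $L_1$ is the tautological line bundle and $L_2$ is the Möbius bundle. Writing $y_i=w_1(L_i)$, we obtain
$$w(E)=\frac{1+y_1+y_2}{1+y_1}=1+y_2(1+y_1+\dots+y_1^j).$$
Thus $w_{j+1}(E)=y_2y_1^j\ne0$, a contradiction. So $f\notin\mathcal E_N$, and Lemma 2.4 gives the claim. ∎

### B.8 Proof of Lemma 4.4

We use spheres $X_1,X_2$ of dimensions $\lfloor N/2\rfloor$ and $N-1-\lfloor N/2\rfloor$. Both dimensions are less than $p$. By Appendix A, $W^{1,p}$ approximation of a smooth $f$ gives uniform approximation on arbitrarily small translates of $X_1\cup X_2$.

If $N=n>m$, place the spheres in $\mathcal K$ with linking number one. Let $f_1=1$ near $X_1$ and $f_1=-1$ near $X_2$. An approximating diffeomorphism would move them to opposite sides of a hyperplane, which is impossible.

If $n<N=m<2n$, both dimensions are at most $n-1$. Place the spheres in disjoint balls of $\mathcal K$, so that their images under $\iota$ are unlinked. Let $f$ send them to spheres with linking number one. Every sufficiently close map has the same linking number, while $\Phi\circ\iota$ has linking number zero.

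If $N=m=2n$, then $p>n$ and the approximation is uniform on $\mathcal K$. A smooth map with a transverse interior double point is not a uniform limit of embeddings (Li et al., 2023, Lemma 4.1 of the corrected version; see also Kim et al., 2024).

In each case some smooth $f$ lies outside $\mathcal E_N$, and Lemma 2.4 applies. ∎

### B.9 Proof of Theorems 2.2 and 2.3

Density in $W^{r,p}$ implies density in $L^p$. For any activation, this requires width at least $\max(n,m)$ (Cai, 2023, Lemma 1).

The general upper bound in Theorem 2.2 follows from Corollary 3.4 and Lemma 2.4. If $n\ge3rp$, then $n+c\ge2k+2$, so this bound equals $\max(m,n+c)$. In this range we also have $n\ge3(c-1)+2$. For $n\le m$, Lemma 4.3 then gives $w_{\min}\ge n+c$ in the noncritical case, and $w_{\min}\ge n+c-1$ in the critical case. This proves parts 1 and 2. Part 3 follows from Lemmas 4.2 and 2.4.

For Theorem 2.3 we have $c=1$, and the condition $p<\lfloor w^*/2\rfloor$ is equivalent to $w^*\ge2k+2$. The lower bound $w^*$ follows from Cai's bound and Lemma 4.3. The matching upper bound follows from Lemma 2.4, combined with Corollary 3.4 if $n\le m$ and with Lemma 4.1 if $n>m$. The last assertion is Lemma 4.4. ∎
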